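# The Geometry of Data Augmentation: Composition, Volume, and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labels are saved by augmentations that do not form a group and that preserve the target only approximately. Under exact invariance to a compact group, the minimax rate is governed by the quotient space. Without a group, we replace the quotient by a nearly singular Riemannian metric, built from the Taylor coefficients of the augmentation family and their Lie brackets. For every real-analytic family, we prove that the volume of this metric determines the minimax risk of Sobolev regression at all accuracies finer than the ratio of invariance error to augmentation strength. When the orbits close up, it does so at every accuracy, and an example shows that some such condition is necessary. Constants are uniform in the sample size, the strength, and the error. The resulting rates show that the number of augmentation parameters does not measure their value: one parameter can remove all the dimensions of a problem, or only a fraction of one.

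## 1 Introduction

Data augmentation tells a learner that certain changes of the input should barely change the output. Its statistical value is well understood when these changes form a compact group and the target is exactly invariant. Learning then takes place on the space of orbits, whose dimension replaces that of the data in the minimax rate (Tahmasebi & Jegelka, 2023).

Practical augmentations rarely meet either condition. Consider predicting a property of an object from its pose, with small random changes of yaw and pitch as augmentations. Roll is never varied directly, so one might expect to save two dimensions. However, a yaw, a pitch, and their inverses compose to a small roll. Each step adds a little label error, so the learner knows something about roll, though less than about yaw or pitch. What is this indirect knowledge worth? More generally, **what is the minimax rate under approximate invariance to a family of transformations with no group structure?** To our knowledge, matching upper and lower bounds were not known for such general families.

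Our starting point is an idea that Chaudhry (2026) uses to explain projection heads: invariance can be represented by a Riemannian metric that degenerates along augmentation directions. Such a metric makes sense even when there is no quotient. We show that its volume measures sample complexity, provided that it also shrinks every direction reached by composing augmentations, each by the right factor. We first prove that this volume counts the features that are both smooth and nearly invariant (Theorem 3.1). We then deduce the minimax risk, which is attained by a linear probe on label-free features (Theorem 4.1), and evaluate it explicitly (Section 5).

### 1.1 Related Work

The benefit of group invariance was quantified by Chen et al. (2020), Mei et al. (2021), and Bietti et al. (2021). Tahmasebi & Jegelka (2023), the closest statistical work, obtain the minimax rate $n^{-2s/(2s+d_0)}$ for exactly invariant Sobolev functions on a manifold, where $d_0$ is the dimension of the quotient. They also identify the role of the quotient's volume. Tahmasebi et al. (2026) show that a random subset of a group can retain the full gain.

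Beyond groups, Bietti et al. (2021) treat finite sets of permutations, which improve the sample size by a factor, and Petrache & Trivedi (2023) give generalization bounds under approximate and partial symmetry. Spectral theories of self-supervised learning state their guarantees through the eigenvalues of an augmentation operator (HaoChen et al., 2021; Zhai et al., 2024). We compute such a spectrum, with a smoothness penalty, from the transformations themselves. Infinitesimal invariance goes back to Simard et al. (1991). That exact invariance passes to Lie brackets is classical; see Burges (1999) for kernel methods.

Our tools come from harmonic analysis. We use the scaling charts of Nagel et al. (1985) in the uniform form of Street (2011), the logarithm of a family of maps from Christ et al. (1999), and the idea of Stein & Street (2012) that analyticity gives finite generation. Counting eigenvalues by volumes of balls is due, for subelliptic differential operators, to Fefferman & Phong (1983). Lebeau & Michel (2015) study random walks along bracket-generating flows. Our operator is nonlocal, need not come from flows, and need not satisfy a bracket condition. The step that handles it is to apply one random augmentation many times, and to show that these iterates form a compact family in the scaling charts.

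## 2 Problem Setup and Notation

Let $M$ be a closed connected real-analytic Riemannian manifold of dimension $d\ge2$, with volume measure $\mu$ of mass one. Write $\|\cdot\|$ for the $L^2(\mu)$ norm and $\|f\|_{H^s}=\|(1+\Delta)^{s/2}f\|$, where $\Delta\ge0$ is the Laplacian and $s>d/2$.

An *augmentation family* consists of diffeomorphisms $T_\theta:M\to M$, indexed by $\theta\in\Theta=[-1,1]^m$, with $T_0=\mathrm{id}$. At *strength* $\tau\in(0,1]$, the inconsistency of a function is
$$
\mathcal E(f)=\mathbb E_{\theta\sim\mathrm{Unif}(\Theta)}\|f\circ T_{\tau\theta}-f\|^2 .
$$
For an *invariance error* $\varepsilon>0$, let
$$
\mathcal F=\{f:\ \|f\|_{H^s}\le1,\ \ \mathcal E(f)\le\varepsilon^2\}.
$$
We observe $n$ independent pairs with $x_i\sim\mu$ and $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are independent standard Gaussians. Our object of study is
$$
\mathfrak R=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .
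$$
Constants $c,C$, and those implicit in $\asymp$, may depend on $M,T,s$. They never depend on $n,\varepsilon,\tau$, or the accuracy $\delta$ below.

### 2.1 Motivating Intuition: A Curve of Translations

On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, take
$$
T_\theta x=x+(\theta,\theta^2,\dots,\theta^d). \tag{1}
$$
A Fourier mode of frequency $k$ has inconsistency of order $\min\{1,\sum_jk_j^2\tau^{2j}\}$. It can therefore appear in $\mathcal F$ with amplitude $\delta\gg\varepsilon$ roughly when
$$
|k_j|\le 1/\max\{\delta^{1/s},\ (\delta/\varepsilon)\tau^j\}\qquad\text{for all }j .
$$
Although the family has one tangent direction, it constrains all $d$ coordinates. The ratio $\delta/\varepsilon$ is the number of augmentations that can be composed before their errors add up to $\delta$.

### 2.2 The Completed Metric

The Taylor series in $\theta$ of $f\mapsto f\circ T_\theta$ is an algebra automorphism, so its formal logarithm is a derivation. Hence there are unique vector fields $X_\alpha$, the *generators*, such that
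$$
f\circ T_\theta\sim\exp\Big(\sum_{\alpha\in\mathbb N^m\setminus\{0\}}\theta^\alpha X_\alpha\Big)f .
$$
The *first-order* generators, with $|\alpha|=1$, span the augmentation tangent space.

A *bracket* $Y$ is an iterated Lie bracket of generators $X_{\alpha_1},\dots,X_{\alpha_k}$, with $k=1$ allowed. Its *length* is $k(Y)=k$ and its *weight* is $w(Y)=\sum_i|\alpha_i|$. Brackets are indexed by their formal expressions. Let $\mathcal Y$ be the finite list of those of weight at most $K$, where $K=K(T)$ is given by Lemma B.1. Any larger $K$ works equally well.

**Definition 2.1 (Completed Metric).** For an accuracy $\delta\in(0,1]$, set
$$
r=\delta^{1/s},\qquad L=\lfloor\min\{\delta/\varepsilon,\,1/\tau\}\rfloor,\qquad Z_Y=L^{k(Y)}\tau^{w(Y)}\,Y .
$$
The completed metric and its volume are
$$
G_\delta=\Big(r^2I+\sum_{Y\in\mathcal Y}Z_YZ_Y^\top\Big)^{-1},\qquad V(\delta)=\int_M\sqrt{\det G_\delta}\;d\mu .
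$$

A unit ball of $G_\delta$ describes where one can move using about $L$ augmentations and an arbitrary displacement of size $r$. If $\delta<\varepsilon$, then $L=0$ and $V(\delta)=\delta^{-d/s}$.

**Standing assumptions (informal).** The family $T$ is real-analytic. Some statements also assume *closed orbits*, meaning that the augmentations sweep out the fibers of a smooth map. Appendix A states both conditions precisely.

## 3 Volume and the Augmentation Spectrum

Consider the quadratic form
$$
q(f)=\|f\|_{H^s}^2+\varepsilon^{-2}\mathcal E(f).
$$
Since $H^s$ embeds compactly in $L^2$, it has eigenvalues $1=\lambda_1\le\lambda_2\le\cdots$ and an $L^2$-orthonormal eigenbasis $(e_j)$. The first $N$ eigenfunctions minimize an alignment loss plus a smoothness penalty under a whitening constraint. They form an idealized self-supervised representation.

**Theorem 3.1 (Volume Counts Features).** *Under Assumption 1, for every $\delta\in(0,1]$ there is a positive integer $N\asymp V(\delta)$ such that:*

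1. *$\lambda_{N+1}\ge c\,\delta^{-2}$;*
2. *if $\delta\le\varepsilon/\tau$, then $\lambda_N\le C\,\delta^{-2}$.*

Thus each unit of volume supports about one smooth, nearly invariant feature. The brackets need not span the tangent space, and their rank may vary from point to point.

## 4 Sample Complexity via Volume

### 4.1 The Minimax Risk

The function $V$ is nonincreasing and right-continuous, and $V(1)\le1$. We can therefore define
$$
\delta_n=\min\{\delta\in(0,1]:\ V(\delta)\le n\delta^2\}.
$$
Our estimator is a linear probe on the features above:
$$
\hat f_N=\sum_{j\le N}\Big(\frac1n\sum_{i=1}^ny_i\,e_j(x_i)\Big)e_j .
$$

**Theorem 4.1 (Volume Law).** *Under Assumption 1, the following hold.*

1. ***Achievability.*** *For all $n,\varepsilon,\tau$, there is $N\asymp V(\delta_n)$ with $\sup_{f\in\mathcal F}\mathbb E\|\hat f_N-f\|^2\le C\delta_n^2$.*
2. ***Optimality for every family.*** *If $\delta_n\le\varepsilon/\tau$, then $\mathfrak R\asymp\delta_n^2$.*
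3. ***Optimality at every accuracy.*** *If Assumption 2 (closed orbits) holds, then $\mathfrak R\asymp\delta_n^2$ with no restriction on $\delta_n$.*

Without augmentations, accuracy $\delta$ costs about $\delta^{-2-d/s}$ labels. The theorem replaces this by $\delta^{-2}V(\delta)$.

### 4.2 The Limit of Local Geometry

When $\delta>\varepsilon/\tau$, the affordable chains of augmentations travel across $M$, and their recurrence begins to matter.

**Proposition 4.2 (Recurrence Barrier).** *On $\mathbb T^2$, let $T_\theta x=x+\theta\omega$ with $|\omega|=1$. Take $\tau=1$ and $\varepsilon=o(n^{-s/(2s+1)})$. Then $V$ does not depend on $\omega$, and $\delta_n\asymp n^{-s/(2s+1)}$. If $\omega$ has rational slope, then $\mathfrak R\asymp\delta_n^2$. Otherwise $\mathfrak R=o(\delta_n^2)$.*

These families are all locally isometric. Consequently, no formula based on local geometry alone can cover every family once $\delta_n\tau/\varepsilon\to\infty$.

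## 5 Explicit Rates

### 5.1 Strong Augmentations

**Corollary 5.1 (Full-Strength Rate).** *Let $\tau=1$, and let Assumptions 1 and 2 hold with an orbit space of dimension $d_0$. Then*
$$
\mathfrak R\asymp\min\Big\{n^{-\frac{2s}{2s+d}},\ \ \varepsilon^2+n^{-\frac{2s}{2s+d_0}}\Big\}.
$$

For a free action of a compact connected group, letting $\varepsilon\to0$ recovers the known exponent. In general, $d_0$ can be much smaller than $d-m$. The one-parameter family (1) has $d_0=0$.

### 5.2 Weak Augmentations and Bracket Phases

Suppose that $T_\theta=e^{\theta_1X_1}\circ\cdots\circ e^{\theta_mX_m}$ chains $m$ analytic flows. Let $\mathcal D_j$ be the span of the brackets of at most $j$ of the fields $X_i$. Assume that $\mathcal D_j$ has constant dimension $n_j$ and that the sequence stabilizes at $j=\ell$. Set
$$
n_0=0,\qquad Q_j=\sum_{i=1}^j i\,(n_i-n_{i-1}),\qquad \kappa=\varepsilon/\tau .
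$$

**Corollary 5.2 (Bracket Phases).** *In this setting, under Assumption 2, for all $n,\varepsilon,\tau$,*
$$
\mathfrak R\asymp\min\Bigg\{n^{-\frac{2s}{2s+d}},\ \ \varepsilon^2+\min_{1\le j\le\ell}\bigg[n^{-\frac{2s}{2s+d-n_j}}+\Big(\frac{\kappa^{Q_j}}{n}\Big)^{\frac{2s}{2s+sQ_j+d-n_j}}\bigg]\Bigg\}.
$$

For yaw and pitch on $SO(3)$, we have $(n_1,Q_1)=(2,2)$ and $(n_2,Q_2)=(3,4)$. With $s=2$, $\varepsilon=n^{-1/2}$, and $\tau=n^{-1/20}$, the risk is of order $n^{-14/15}$. Two coordinate translations of $\mathbb T^3$, with the same parameters, give $n^{-4/5}$. The indirect knowledge about roll thus improves the rate by a power of $n$.

### 5.3 Fixed Points and Fractional Gains

Let $T_\theta$ be the flow of $\sin^p(2\pi x_1)\,\partial_1$ on $\mathbb T^d$, for an integer $p\ge2$. For $\delta\ge\varepsilon$ and $h=L\tau$,
$$
V(\delta)=r^{1-d}\int_0^1\frac{dx}{\sqrt{r^2+h^2\sin^{2p}(2\pi x)}}\asymp r^{-d}\min\{1,r/h\}^{1/p}.
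$$
The flow of a nowhere vanishing field gives the same expression with exponent $1$ in place of $1/p$. In the range of Theorem 4.1(2), this augmentation is therefore worth a fraction $1/p$ of a direction.

## 6 Discussion and Conclusion

The metric view of invariance yields minimax rates in settings where quotient spaces are unavailable. The relevant metric shrinks more than the augmentation tangent space: a bracket of length $k$ and weight $w$ acts at scale $L^k\tau^w$, where $L$ is the number of augmentations that the target accuracy permits.

**Future work.** Our constants are not explicit in $d$, and the estimator knows $M,T,s,\varepsilon,\tau$. Discrete and noninvertible augmentations are not covered. Without closed orbits, and at accuracies coarser than $\varepsilon/\tau$, the volume gives only an upper bound. By Proposition 4.2, a complete answer there must involve global dynamics.

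## Appendix A. Discussion of Assumptions

**Assumption 1 (Analytic Family).** The map $(x,\theta)\mapsto T_\theta x$ is real-analytic on a neighborhood of $M\times\Theta$, each $T_\theta$ is a diffeomorphism, and $T_0=\mathrm{id}$.

Analyticity is used only in Lemma B.1, to reduce infinitely many brackets to finitely many.

**Assumption 2 (Closed Orbits).** There is a smooth submersion $\pi$ from $M$ onto a manifold $M_0$ of dimension $d_0\ge0$ such that $\pi\circ T_\theta=\pi$. At every point, $\ker d\pi$ is spanned by brackets of first-order generators. When $\tau=1$, brackets of arbitrary generators may be used.

Taking $M_0$ to be a point covers all families whose first-order generators are bracket-generating. This is a generic property of two or more vector fields (Lobry, 1972).

## Appendix B. Proofs of Results

Using a partition of unity, fix smooth vector fields $E_1,\dots,E_p$ with $\sum_jE_jE_j^\top=I$. Let $Z_1,\dots,Z_J$ list the fields $Z_Y$, $Y\in\mathcal Y$, together with $rE_1,\dots,rE_p$. Then
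$$
G:=G_\delta=\Big(\sum_jZ_jZ_j^\top\Big)^{-1}.
$$
Define vector fields $W_i(\theta)$ by
$$
\partial_{\theta_i}(f\circ T_\theta)=(W_i(\theta)f)\circ T_\theta .
$$
They are analytic in $(x,\theta)$. Throughout, *bounded in $C^\infty$* means bounded in each $C^k$, uniformly over $r,\tau\in(0,1]$, integers $0\le L\le1/\tau$, and base points.

### B.1 Finite Generation

**Lemma B.1.** *For all sufficiently large $K$, there are identities*
$$
[Z_i,Z_j]=\sum_lc_{ij}^lZ_l,\qquad L\tau\,W_i(\tau\theta)=\sum_lb_i^l(\cdot,\theta)Z_l\quad(\theta\in\Theta), \tag{2}
$$
*in which $Z_l$, $c_{ij}^l$, and $b_i^l$ are bounded in $C^\infty$.*

*Proof.* **Brackets.** For $L\ge1$, put $h=L\tau$ and $v=1/L$. Both lie in $(0,1]$, and
$$
Z_Y=h^{w(Y)}v^{w(Y)-k(Y)}Y .
$$
In particular, the $Z_l$ are bounded.

The ring $\mathcal O$ of real-analytic functions on a compact analytic manifold is Noetherian (Frisch, 1967). By the Hilbert basis theorem, so is $\mathcal O[h,v]$, with $h,v$ now indeterminates. An analytic embedding of $M$ identifies analytic vector fields with a submodule of a finite free $\mathcal O$-module. Hence the $\mathcal O[h,v]$-module generated by the $Z_Y$ of all weights is generated by those of weight at most some $K$.

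Since $[Z_Y,Z_{Y'}]=Z_{[Y,Y']}$, the first identity follows for such pairs. Its coefficients are polynomials in $h,v$, so they are bounded. If $L=0$, these pairs vanish. A bracket involving $rE_j$ has the form $rF$ with $F$ bounded in $C^\infty$, and $rF=\sum_l\langle F,E_l\rangle\,rE_l$.

**Velocities.** Write $X=\sum_\alpha\theta^\alpha X_\alpha$. The formula for the derivative of the exponential gives the Taylor series
$$
W_i\sim\sum_{j\ge0}\frac{(-\operatorname{ad}X)^j}{(j+1)!}\,\partial_{\theta_i}X .
$$
The coefficient of $\theta^\beta$ is thus a constant linear combination of brackets of weight $|\beta|+1$. Setting $h=v=1$ above shows that it belongs to the $\mathcal O$-module $\mathcal M$ generated by $\mathcal Y$.

Fix $x\in M$ and an order $N$. The $N$-jet of $W_i(\theta)$ at $x$ is analytic in $\theta$. Its Taylor coefficients at $0$ lie in the finite-dimensional space of $N$-jets of elements of $\mathcal M$. It therefore stays in that space for all $\theta\in\Theta$, and so do its $\theta$-derivatives.

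Consequently, at each $(x,\theta)$, the field $W_i$ agrees to any prescribed finite order with an analytic combination of the fields in $\mathcal Y$. By Krull's intersection theorem in the ring of analytic germs, it equals such a combination near $(x,\theta)$. A partition of unity gives $W_i=\sum_{Y\in\mathcal Y}a_Y(x,\theta)Y$ with smooth $a_Y$.

Now expand $W_i$ in $\theta$ through degree $K-1$, using this representation in the integral remainder. In $L\tau W_i(\tau\theta)$, the polynomial terms are bounded smooth multiples of
$$
L\tau^{w(Y)}Y=L^{1-k(Y)}Z_Y,
$$
and the remainder terms are bounded smooth multiples of
$$
L\tau^{K+1}Y=L^{1-k(Y)}\tau^{K+1-w(Y)}Z_Y .
$$
This proves the second identity for $L\ge1$. For $L=0$ it is trivial. ∎

The proof also shows that increasing $K$ changes $G$ only by constant factors.

### B.2 Scaling Charts

Let $B$ be the open unit ball of $\mathbb R^d$. We use the following special case of Street (2011, Theorem 4.1).

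**Lemma B.2 (Street).** *Let $Z_1,\dots,Z_J$ be smooth vector fields that span every tangent space of $M$ and satisfy $[Z_i,Z_j]=\sum_lc_{ij}^lZ_l$. For each $x\in M$ there is a diffeomorphism $\Phi_x$ from $B$ onto an open subset of $M$, with $\Phi_x(0)=x$, such that the pullbacks $\hat Z_j$ satisfy*
$$
\|\hat Z_j\|_{C^k(B)}\le C_k\quad\text{for all }k,\qquad \sum_j\hat Z_j\hat Z_j^\top\succeq cI .
$$
*The constants depend only on $M$, $J$, and upper bounds for the smooth norms of the $Z_j$ and $c_{ij}^l$.*

No quantitative lower bound on the spanning is required. By Lemma B.1, the constants are therefore uniform in our setting. We record three consequences.

**(F1)** Each coordinate derivative on $B$ is a bounded smooth combination of the $\hat Z_j$. Hence functions bounded in $C^\infty(M)$ pull back to functions bounded in $C^\infty(B)$. The same holds with parameters.

**(F2)** The density $\varrho$ of $\Phi_x^*\mu$ satisfies
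$$
\hat Z_j\log\varrho=(\operatorname{div}_\mu Z_j)\circ\Phi_x-\operatorname{div}\hat Z_j .
$$
The right side is bounded, so $\varrho\asymp\varrho(0)$ on $B$.

**(F3)** The metric $\Phi_x^*G$ is comparable to the Euclidean metric. Writing $B_G$ for $G$-balls, we get
$$
B_G(x,c\eta)\subset\Phi_x(\eta B)\subset B_G(x,C\eta)\qquad(0<\eta\le1).
$$
Thus there is a constant $\rho_0>0$ such that $\operatorname{vol}_GB_G(x,\rho)\asymp\rho^d$ for $\rho\le2\rho_0$. After shrinking and rescaling the charts by a fixed factor, we may assume $\Phi_x(B)\subset B_G(x,\rho_0)$.

### B.3 A Poincaré Inequality for Repeated Augmentations

For $\zeta=(\theta,t)\in\mathbb R^{m+p}$ near zero, define
$$
U_\zeta=(T_{\tau\theta})^L\circ\exp\Big(r\sum_jt_jE_j\Big),\qquad \hat U_\zeta=\Phi_x^{-1}\circ U_\zeta\circ\Phi_x .
$$
Here the same augmentation is applied $L$ times.

**Lemma B.3.** *There are constants $c_0,\eta,C>0$ such that, for every $x\in M$ and every continuous $g$ on $B$,*
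$$
\inf_{a\in\mathbb R}\int_{\eta B}|g-a|^2\,du\le C\int_{B/2}\int_{|\zeta|\le c_0}|g(\hat U_\zeta u)-g(u)|^2\,d\zeta\,du. \tag{3}
$$

*Proof.* **Compactness.** By (2), $(T_{\tau\theta})^L$ is the time-one map of the time-dependent vector field
$$
\sum_{i,l}\theta_i\,b_i^l(\cdot,\{L\sigma\}\theta)\,Z_l,\qquad 0\le\sigma\le1,
$$
where $\{\cdot\}$ denotes the fractional part. In the chart, this field has size $O(|\theta|)$. By (F1), all its derivatives in $(u,\theta)$ are bounded uniformly in $\sigma$ and $L$. The analogous statements hold for $r\sum_jt_jE_j$.

For small $c_0$, Grönwall's inequality now shows that $(u,\zeta)\mapsto\hat U_\zeta u$ maps $\bar B/2\times\{|\zeta|\le c_0\}$ into $\frac34\bar B$ and is bounded in $C^\infty$. The closure $\mathcal U$ of the set of all these maps is compact in $C^\infty$.

The logarithm of an $L$-th power is $L$ times the logarithm. Setting $t=0$, and then $\theta=0$, shows that the generators of $U_\zeta$ include $L\tau^{|\alpha|}X_\alpha$ and $rE_j$. Its brackets of weight at most $K$ thus include every $Z_j$. Brackets depend continuously on the family, and the lower bound in Lemma B.2 is uniform. Therefore the brackets of *every* member of $\mathcal U$ span $\mathbb R^d$ throughout $B/2$.

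By compactness, it suffices to show that each $S\in\mathcal U$ has a neighborhood on which (3) holds with common $\eta$ and $C$.

**A word of full rank.** We use the maximal-rank argument of Krener (1974). Put
$$
\Gamma_k(u,\vec\zeta)=S_{\zeta_k}\circ\cdots\circ S_{\zeta_1}(u),\qquad \sum_i|\zeta_i|<c_1 .
$$
Choose $c_1<c_0$ so that all intermediate points starting from $u=0$ lie in $B/4$, and so that $\|DS_\zeta-I\|\le1/4$ on $B/2$ whenever $|\zeta|\le c_1$. Choose $k$ and $\vec\zeta^*$ to maximize the rank of the derivative of $\Gamma_k(0,\cdot)$, and let $z=\Gamma_k(0,\vec\zeta^*)$.

By maximality, $\Gamma_{k+1}(0,\cdot)$ has this same rank near $(\vec\zeta^*,0)$. Its local image is a submanifold $\Sigma$, and $\Gamma_k(0,\cdot)$ is a submersion onto a neighborhood of $z$ in $\Sigma$. Thus $S_\zeta$ maps points of $\Sigma$ near $z$ into $\Sigma$ for small $\zeta$.

The Taylor coefficients of $g\mapsto g\circ S_\zeta$ then preserve the ideal of germs vanishing on $\Sigma$, and so do those of its logarithm. All brackets are therefore tangent to $\Sigma$. Since they span, the maximal rank is $d$.

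**Comparison.** Select $d$ coordinates of $\vec\zeta$ with invertible partial derivative at $\vec\zeta^*$, and apply the inverse function theorem with the remaining coordinates as parameters. This gives a ball $B'$ around $z$, a small neighborhood $\mathcal N$ of $\vec\zeta^*$, and $c,\eta>0$ with the following property. For all $u\in\eta B$, the image of Lebesgue measure on $\mathcal N$ under $\Gamma_k(u,\cdot)$ dominates $c$ times Lebesgue measure on $B'$. The same choices work for all families sufficiently close to $S$. For any such family,
$$
c\int_{\eta B}\int_{B'}|g(u)-g(u')|^2\,du'\,du\le\int_{\eta B}\int_{\mathcal N}|g(\Gamma_k(u,\vec\zeta))-g(u)|^2\,d\vec\zeta\,du .
$$
By Jensen's inequality, the left side dominates a constant times the left side of (3). On the right, telescope into $k$ differences. In the $i$-th difference, change variables from $u$ to $\Gamma_{i-1}(u,\vec\zeta)$. This map is injective, takes values in $B/2$, and has Jacobian bounded below. Each term is then at most a constant times the right side of (3). ∎

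### B.4 Proof of Theorem 3.1 (Volume Counts Features)

Fix a constant $\rho\le\rho_0$ such that $B_G(x,\rho)\subset\Phi_x(\eta B)$ for all $x$. Let $z_1,\dots,z_N$ be a maximal $\rho$-separated set for $G$. By (F3), $N\asymp V(\delta)$, and the sets $\Phi_{z_j}(B)$ have bounded overlap.

**Part 1.** Partition $M$ into measurable cells $C_j\subset B_G(z_j,\rho)$. Suppose that $f\in H^s$ has integral zero on every cell, so that $\int_{C_j}f^2\,d\mu\le\int_{C_j}(f-a)^2\,d\mu$ for all $a$. Apply (3) in each chart, convert to $\mu$ by (F2), and sum:
$$
\|f\|^2\le C\int_{|\zeta|\le c_0}\|f\circ U_\zeta-f\|^2\,d\zeta .
$$
The log-Jacobian of $T_{\tau\theta}$ is $O(\tau)$, and $L\tau\le1$. Its first $L$ iterates therefore have Jacobians bounded above and below. Telescoping gives
$$
\|f\circ U_\zeta-f\|\le CL\|f\circ T_{\tau\theta}-f\|+Cr\|\nabla f\|,
$$
and hence
$$
\|f\|^2\le C_1\big(L^2\mathcal E(f)+r^2\|\nabla f\|^2\big).
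$$
Since $s>1$, we have $C_1r^2\lambda\le\frac12+Cr^{2s}(1+\lambda)^s$ for all $\lambda\ge0$. Apply this on the spectrum of $\Delta$ and absorb $\frac12\|f\|^2$ into the left side:
$$
\|f\|^2\le C\big(L^2\mathcal E(f)+r^{2s}\|f\|_{H^s}^2\big)\le C\delta^2q(f).
$$
This holds on a subspace of codimension at most $N$. The min-max principle gives $\lambda_{N+1}\ge c\delta^{-2}$.

**Part 2.** Fix a nonzero smooth bump $\chi$ on $B$, with support so small that $\phi_j=\chi\circ\Phi_{z_j}^{-1}$ is supported in $B_G(z_j,\rho/2)$. These supports are disjoint. By Lemma B.2 and (F2), every $f$ in the span of the $\phi_j$ satisfies
$$
\|Z_{i_1}\cdots Z_{i_k}f\|\le C_k\|f\|. \tag{4}
$$
Taking the fields $rE_j$ gives $\|f\|_{H^k}\le Cr^{-k}\|f\|$ for $k=\lceil s\rceil$. By interpolation, $\|f\|_{H^s}\le C\delta^{-1}\|f\|$. Next,
$$
f\circ T_{\tau\theta}-f=\int_0^1\sum_i\theta_i\big(\tau W_i(\sigma\tau\theta)f\big)\circ T_{\sigma\tau\theta}\,d\sigma .
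$$
For $L\ge1$, (2) and (4) yield $\mathcal E(f)\le CL^{-2}\|f\|^2$. For $L=0$, we use the trivial bound $\mathcal E(f)\le C\|f\|^2$.

If $\delta\le\varepsilon/\tau$, then $L+1>\delta/\varepsilon$, so in both cases $\mathcal E(f)\le C\varepsilon^2\delta^{-2}\|f\|^2$. Thus $q(f)\le C\delta^{-2}\|f\|^2$ on an $N$-dimensional space, and $\lambda_N\le C\delta^{-2}$. ∎

### B.5 Proof of Theorem 4.1 (Volume Law)

**Reduction to eigenvalues.** We have $\{q\le1\}\subset\mathcal F\subset\{q\le2\}$. The Sobolev embedding gives $\|f\|_\infty\le C$ on $\mathcal F$. Each coefficient of $\hat f_N$ is unbiased, with variance at most $(1+\|f\|_\infty^2)/n$. Therefore
$$
\sup_{f\in\mathcal F}\mathbb E\|\hat f_N-f\|^2\le\frac2{\lambda_{N+1}}+\frac{CN}n. \tag{5}
$$
Conversely, let $\gamma^2=\min\{1/n,\,1/(N\lambda_N)\}$. All functions $\gamma\sum_{j\le N}\pm e_j$ belong to $\mathcal F$. Flipping one sign changes the law of the sample by Kullback–Leibler divergence $2n\gamma^2\le2$. Assouad's lemma gives
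$$
\mathfrak R\ge cN\gamma^2=c\min\{N/n,\ 1/\lambda_N\}. \tag{6}
$$

**Parts 1 and 2.** Apply Theorem 3.1(1) at $\delta_n$ and use (5). The risk is at most $C(\delta_n^2+V(\delta_n)/n)\le2C\delta_n^2$.

For the lower bound, put $\delta=\delta_n/2$, so that $V(\delta)>n\delta^2$. If $\delta\le\varepsilon/\tau$, then Theorem 3.1(2) and (6) give $\mathfrak R\ge c\delta^2$.

**Part 3.** It remains to treat $\delta=\delta_n/2>\varepsilon/\tau$. Here $L=\lfloor1/\tau\rfloor$, so $L\tau\ge1/2$. By compactness, finitely many of the brackets in Assumption 2 span $\ker d\pi$ everywhere, and we may assume that they belong to $\mathcal Y$. Their scale factors are $(L\tau)^{w(Y)}\ge c$ in the first-order case, and equal $1$ when $\tau=1$. Moreover, every bracket is tangent to the fibers of $\pi$. Writing $\Pi$ for the orthogonal projection onto $\ker d\pi$, we obtain
$$
G^{-1}\asymp r^2I+\Pi,\qquad V(\delta)\asymp r^{-d_0}. \tag{7}
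$$
In a chart of $M_0$, take $N'\asymp r^{-d_0}$ disjoint translates of a bump of radius comparable to $r$. If $d_0=0$, take the constant function. For $g$ in their span, $f=g\circ\pi$ has $\mathcal E(f)=0$. Since $\pi_*\mu$ has a smooth positive density, the chain rule and interpolation give $\|f\|_{H^s}\le Cr^{-s}\|f\|$.

Hence $\lambda_{N'}\le C\delta^{-2}$ with $N'\asymp V(\delta)$, and (6) finishes the proof. ∎

### B.6 Proof of Proposition 4.2 (Recurrence Barrier)

For $\delta\ge\varepsilon$ we have $V(\delta)=r^{-1}(1+r^2)^{-1/2}$, which gives the stated order of $\delta_n$. A rational slope satisfies Assumption 2, so Theorem 4.1(3) applies.

Suppose that the slope is irrational. Fourier modes diagonalize $q$, with eigenvalues of order
$$
(1+|k|)^{2s}+\varepsilon^{-2}\min\{1,|k\cdot\omega|^2\}.
$$
Fix $a\in(0,1)$ and put $\delta=a\delta_n$. For large $n$, an eigenvalue at most $\delta^{-2}$ requires $|k|\le C\delta^{-1/s}$ and $|k\cdot\omega|\le C\varepsilon/\delta=o(1)$.

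For each $k_1$ there is at most one such $k_2$, and it exists only if $k_1\omega_1/\omega_2$ lies within $o(1)$ of an integer. By equidistribution, there are $o(\delta_n^{-1/s})$ such modes. Then (5) gives $\mathfrak R\le(2a^2+o(1))\delta_n^2$. Since $a$ is arbitrary, the claim follows. ∎

### B.7 Proofs of Corollaries 5.1 and 5.2 (Explicit Rates)

Since $V$ is nonincreasing, changing it by constant factors changes $\delta_n$ only by constant factors. Also, $V(\delta)\le\delta^{-d/s}$ always holds, with equality for $\delta<\varepsilon$.

**Full strength.** For $\tau=1$ and $\delta\ge\varepsilon$, we have $L=1$, and (7) gives $V(\delta)\asymp\delta^{-d_0/s}$. Solving $V(\delta)\le n\delta^2$ and applying Theorem 4.1(3) proves Corollary 5.1.

**Chained flows.** Let $\delta\ge\varepsilon$, so that $h=L\tau\asymp\min\{1,\delta/\kappa\}$. By the Baker–Campbell–Hausdorff formula, a bracket of weight $w$ is a constant linear combination of length-$w$ brackets of the $X_i$. Its scale factor is at most $h^w$, with equality for the latter brackets. If $\Pi_j$ is the orthogonal projection onto $\mathcal D_j$, compactness gives
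$$
G^{-1}\asymp r^2I+\sum_{j=1}^{\ell}h^{2j}\Pi_j .
$$
Since $h\le1$, it follows that
$$
V(\delta)\asymp r^{-(d-n_\ell)}\prod_{j=1}^\ell\max\{r,h^j\}^{-(n_j-n_{j-1})}=\min_{0\le j\le\ell}h^{-Q_j}r^{-(d-n_j)} .
$$
The term $j=0$ gives the rate without augmentation. For $j\ge1$, the corresponding term is at most $n\delta^2$ when, and only when, up to constants,
$$
\delta^2\ge n^{-\frac{2s}{2s+d-n_j}}\qquad\text{and}\qquad\delta^2\ge\big(\kappa^{Q_j}/n\big)^{\frac{2s}{2s+sQ_j+d-n_j}} .
$$
Combining these conditions with $\delta\ge\varepsilon$, minimizing over $j$, and applying Theorem 4.1(3) proves Corollary 5.2. ∎
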